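\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Mean Field Type Control Problems with State-dependent Volatility:\\ A Necessary and Sufficient Condition for Well-posedness\\ under All Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine the volatilities $\eta(x)$ for which convex costs make a mean field type control problem well-posed. Bensoussan, Tai and Yam treated constant $\eta$ on a Hilbert space of random variables. As in their work, the control is the drift. We let $\eta$ be Lipschitz and possibly degenerate, and assume that $\eta\eta^\top$ has a Lipschitz derivative. The costs are convex on the Hilbert space, strongly convex in the control, and have Lipschitz gradients. We prove that the optimal state is unique in law for all such costs if and only if $x\mapsto|\eta(x)^\top\xi|$ is convex for every vector $\xi$. Under this condition, and on any horizon, there is a unique optimal control, and the value function is convex, has a Lipschitz gradient, and is the unique classical solution of the Bellman equation with such a gradient. When the condition fails, we construct smooth convex costs for which the value function is not convex and the weak formulation has two optimal controls. In particular, a bounded volatility qualifies only if $\eta\eta^\top$ is constant.
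\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background and Our Approach}

In a mean field type control problem, the cost depends on the law of the controlled state. For general costs the optimal control need not be unique, and the value function is regular only on part of its domain; see Cardaliaguet and Souganidis \cite{CS23}. A standard route to results on an arbitrary horizon is to assume that the costs are convex as functions of random variables, which is often called displacement convexity. Carmona and Delarue \cite{CD15} solved the associated forward-backward system under this assumption when the drift and the volatility are affine. Gangbo and M\'esz\'aros \cite{GM22} treated the deterministic master equation, and Gangbo, M\'esz\'aros, Mou and Zhang \cite{GMMZ22} treated mean field games with constant volatilities.

Our starting point is the work of Bensoussan, Tai and Yam \cite{BTY23}, which extends Bensoussan, Graber and Yam \cite{BGY20} to costs that are not quadratic in the control. They pose the problem on a Hilbert space $\cH_m$, with the state $d\X=v\,ds+\eta\,dw$ and a constant matrix $\eta$. They obtain a unique optimal control, a value function $V$ with Lipschitz gradient, and the Bellman and master equations. Bensoussan, Huang, Tang and Yam \cite{BHTY23} later allowed degenerate, unbounded linear diffusions. To our knowledge, the theory for general convex costs has so far required a constant or affine volatility. The state is then affine in the control, so the objective functional inherits the convexity of the costs.

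One feature of \cite{BTY23} suggests that affinity is not essential. In their It\^o formula and Bellman equation, the noise enters only through $\langle D_X^2V(\eta\N),\eta\N\rangle$, where $\N$ is \emph{any} standard Gaussian vector independent of the state. When two states are compared, they need not be given the same $\N$. This leads to the following question.
\begin{quote}
\emph{For which volatilities $\eta(x)$ is the problem with state $d\X=v\,ds+\eta(\X)\,dw$ well-posed for all convex costs?}
\end{quote}
We assume that $\eta$ and the derivative of $\eta\eta^\top$ are Lipschitz. Theorem \ref{thm:main} shows that the answer is
\begin{equation}\tag{C}\label{C}
x\longmapsto|\eta(x)^\top\xi|\quad\text{is convex for every }\xi\in\R^n.
\end{equation}
It is the same whether one asks for uniqueness in law, convergence of minimizing sequences, convexity of $V$, or a Lipschitz gradient of $V$. Condition \eqref{C} admits many nonlinear volatilities. It excludes every bounded, non-constant diffusion matrix, even one that is smooth and arbitrarily close to the identity.

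For sufficiency, we correlate the noises of two states so that their average has a larger covariance than the noise at their midpoint. A convex functional of the law increases with this covariance. Convexity therefore survives each step of a time discretization. For necessity, we use a convex interaction that confines the population to a thin slab orthogonal to $\xi$, whose width $r$ depends affinely on the position. When the control cost is close to $|v|$, maintaining this confinement costs $|\eta^\top\xi|^2/r$ per unit time. If \eqref{C} fails, this effective potential can be made a double well. The construction uses the non-quadratic control costs allowed in \cite{BTY23}.

The closest earlier work concerns the propagation of convexity by uncontrolled diffusions. In one dimension, a driftless diffusion preserves convex functions of the terminal point, with no convexity assumption on the volatility \cite{EJS98}; see \cite{BLU26} for a recent treatment and \cite{JT04} for higher dimensions. Pag\`es \cite{P16} and Liu and Pag\`es \cite{LP23} propagate convex functionals through Euler schemes under a matrix convexity assumption on the volatility, and our discretization follows their idea. Jourdain and Pag\`es \cite{JP23} showed that convexity of a one-dimensional volatility is essentially needed for functions of the path at two instants. In \cite{JP24} they compare a Gaussian law with a Gaussian mixture, and give a directional necessary condition and a sufficient condition by coupling. Lemma \ref{lem:matrix} shows that the directional condition produces a coupling when there are two components. Condition \eqref{C} is also closely related to the convexity of $(x,N)\mapsto\tr(\eta\eta^\top(x)N^{-1})$, a sufficient condition of Alvarez, Lasry and Lions \cite{ALL97} for convexity of solutions in finite dimensions.

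We do not treat the master equation, nor volatilities that depend on the control or the law. We also do not know whether \eqref{C} is still necessary for uniqueness if only quadratic control costs are allowed.

\subsection{Organisation of the Article}
Section 2 studies convex functionals under one diffusion step. Section 3 formulates the control problem and states the characterisation. Section 4 derives it from three propositions on the value function, and Section 5 treats the Bellman equation. The longer proofs are collected in the Appendix.

\section{Convex Calculus in the Hilbert Space of Random Variables}
\subsection{Convex Functionals and Centred Perturbations}

As in \cite{BTY23}, fix $m\in\mathcal P_2(\R^n)$ and an atomless probability space $(\Omega,\mathcal A,\mathbb P)$. Let $\cH_m=L^2(\Omega;L^2_m(\R^n;\R^n))$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. This is the $L^2$ space of $\mathbb P\otimes m$, and $X\otimes m$ denotes the law of $X$. Expectations and independence refer to $\mathbb P\otimes m$.

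For a functional $W$ on $\mathcal P_2(\R^n)$, we abbreviate $W(X\otimes m)$ to $W(X)$. Since only laws matter, we use this notation on any probability space, and we enlarge the space when we need further random variables. We recall Lions' structure theorem: if $X\mapsto W(X)$ is continuously Fr\'echet differentiable, then $D_XW(X)$ is $\sigma(X)$-measurable \cite[Section 5.2]{CD18}.

Let $\cC_L$ be the class of functionals on $\mathcal P_2(\R^n)$ that are bounded on bounded sets and satisfy
\begin{equation}\label{eq:CL}
0\le W(X+Y)+W(X-Y)-2W(X)\le L\|Y\|^2\qquad\text{for all }X,Y.
\end{equation}
By standard convex analysis in Hilbert spaces, these are exactly the functionals that are convex in $X$ and have an $L$-Lipschitz gradient.

\begin{lem}[\bf Comparison of Noises]\label{lem:compare}
Let $W\in\cC_L$.
\begin{itemize}
\item[(i)] If $\E[Y|X]=0$, then $0\le W(X+Y)-W(X)\le\frac L2\|Y\|^2$.
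\item[(ii)] Suppose that, given a $\sigma$-algebra containing $\sigma(X)$, the square-integrable vectors $G$ and $G'$ are centred Gaussian with covariances $\Gamma\le\Gamma'$. Then
\[
0\le W(X+G')-W(X+G)\le\tfrac L2\,\E\tr(\Gamma'-\Gamma).
\]
\end{itemize}
\end{lem}
\begin{proof}
In (i), the structure theorem gives $\langle D_XW(X),Y\rangle=0$, and both bounds follow. In (ii), $X+G'$ has the law of $X+G+(\Gamma'-\Gamma)^{1/2}\N$ for an independent standard Gaussian vector $\N$, so (i) applies.
\end{proof}

\subsection{Coupling of Two Gaussian Vectors}

\begin{lem}[\bf From Directions to a Coupling]\label{lem:matrix}
Let $\sigma_0,\sigma_1\in\R^{n\times n}$, and let $A$ be positive semidefinite with
\begin{equation}\label{eq:dir}
(\xi\cdot A\xi)^{1/2}\le|\sigma_0^\top\xi|+|\sigma_1^\top\xi|\qquad\text{for all }\xi\in\R^n.
\end{equation}
Then there is a matrix $K$ with $K^\top K\le I_n$ such that
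\[
A\le\Gamma(K):=\sigma_0\sigma_0^\top+\sigma_1\sigma_1^\top+\sigma_0K\sigma_1^\top+\sigma_1K^\top\sigma_0^\top .
\]
\end{lem}
The proof is in the Appendix. Note that $\Gamma(K)$ is the covariance of $\sigma_0\N_0+\sigma_1\N_1$ when $\N_0$ and $\N_1$ are standard Gaussian vectors with cross-covariance $K$.

\subsection{One Step of the Diffusion}

Throughout the article, $\eta:\R^n\to\R^{n\times n}$ and $a:=\eta\eta^\top$ satisfy:
\begin{itemize}
\item[\bf E(i)] $\eta$ is Lipschitz, with constant $c_\eta$ in the Hilbert--Schmidt norm;
\item[\bf E(ii)] $a$ has a Lipschitz derivative, so that $\frac12\big(a(x+y)+a(x-y)\big)\le a(x)+c_a|y|^2I_n$ for some $c_a$.
\end{itemize}
No ellipticity is assumed. For $\delta>0$ and a standard Gaussian vector $\N$ independent of $X$, we set
\[
P_\delta W(X):=W\big(X+\sqrt\delta\,\eta(X)\N\big).
\]

\begin{prop}[\bf Preservation of Convexity]\label{prop:step}
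Assume \eqref{C} and put $\kappa:=c_\eta^2+nc_a$. If $W\in\cC_L$, then $P_\delta W\in\cC_{L(1+\kappa\delta)}$.
\end{prop}
The proof is in the Appendix.

\section{Formulation of the Control Problem and Characterisation of the Volatilities}
\subsection{Problem Formulation}

Fix any $T>0$. A \emph{basis} is a probability space with a complete filtration $(\mathcal F_s)$ and an $n$-dimensional $(\mathcal F_s)$-Wiener process $w$. The product space underlying $\cH_m$ is the main example. We fix one basis. Let $\cH^t:=L^2(\mathcal F_t;\R^n)$, and let $\cU_t$ be the Hilbert space of progressively measurable controls with $\|v\|_\cU^2:=\int_t^T\|v(s)\|^2ds<\infty$. For $X\in\cH^t$ and $v\in\cU_t$, the state is
\begin{equation}\label{eq:state}
\X(s)=X+\int_t^sv(\tau)\,d\tau+\int_t^s\eta(\X(\tau))\,dw(\tau).
\end{equation}
With $\cL(X,v):=\E\,l(X,v)+F(X)$ and $\cG(X):=\E\,h(X)+F_T(X)$, the objective functional and the value function are
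\[
J_{tX}(v):=\int_t^T\cL(\X(s),v(s))\,ds+\cG(\X(T)),\qquad V(X,t):=\inf_{v\in\cU_t}J_{tX}(v).
\]
The control space $L^2_{\mathcal W_{tX}}$ of \cite{BTY23} is the closed subspace of $\cU_t$ of controls adapted to $X$ and the increments of $w$ after $t$. Under \eqref{C}, we shall see that both spaces give the same value and the same optimal control.

A \emph{weak control} from $(\mu,t)$ consists of a basis, an initial state of law $\mu$ and a control on that basis. It is optimal if it has the least cost among all weak controls from $(\mu,t)$.

\subsection{Assumptions}

We call the costs \emph{admissible} if:
\begin{itemize}
\item[\bf A] $l$ and $h$ have Lipschitz gradients, $h$ is convex, and $l(x,v)-\frac\lambda2|v|^2$ is convex in $(x,v)$ for some $\lambda>0$;
\item[\bf B] $F$ and $F_T$ belong to $\cC_L$ for some $L$.
\end{itemize}
This includes the costs of \cite{BTY23} with $c_l'=c_h'=c'=c_T'=0$, for which the horizon is unrestricted.

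For admissible costs, let $u(x,p)$ be the minimizer of $v\mapsto l(x,v)+v\cdot p$, and let $H(x,p)$ be the minimum. The map $u$ is Lipschitz. Gr\"onwall's inequality gives
\begin{equation}\label{eq:stab}
\begin{gathered}
\|\X(s)\|\le C(1+\|X\|+\|v\|_\cU),\\
\|\X(s)-\widetilde\X(s)\|^2\le C\Big(\|X-\widetilde X\|^2+\int_t^s\|v-\widetilde v\|^2d\tau\Big),
\end{gathered}
\end{equation}
where $\widetilde\X$ corresponds to $(\widetilde X,\widetilde v)$. Convex functions have affine minorants, so
\begin{equation}\label{eq:coer}
J_{tX}(v)\ge\tfrac\lambda4\|v\|_\cU^2-C(1+\|X\|^2),\qquad J_{tX}(0)\le C(1+\|X\|^2).
\end{equation}
Hence $J$ is Lipschitz in $(X,v)$ on bounded sets, and $V$ is bounded and Lipschitz in $X$ on bounded sets. The constants depend neither on $t$ nor on the basis. Since controls can be concatenated, the function
\begin{equation}\label{eq:dpp}
g_v(s):=\int_t^s\cL(\X(\tau),v(\tau))\,d\tau+V(\X(s),s)
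\end{equation}
is nondecreasing, from $g_v(t)=V(X,t)$ to $g_v(T)=J_{tX}(v)$.

\subsection{Necessary and Sufficient Condition of Well-posedness}

\begin{thm}[\bf Characterisation]\label{thm:main}
Under \textup{\bf E(i)} and \textup{\bf E(ii)}, the following statements are equivalent.
\begin{itemize}
\item[(a)] Condition \eqref{C} holds.
\item[(b)] For all admissible costs and all $t$, the function $V(\cdot,t)$ is convex on $\cH^t$.
\item[(c)] For all admissible costs, $V(\cdot,t)$ has a Lipschitz gradient on $\cH^t$, uniformly in $t\in[0,T]$.
\item[(d)] For all admissible costs and all $(X,t)$, every minimizing sequence of $J_{tX}$ converges in $\cU_t$. In particular, there is exactly one optimal control.
\item[(e)] For all admissible costs and all $(\mu,t)$, optimal weak controls exist and their states all have the same law.
\end{itemize}
If they hold, then $V(X,t)$ depends on $X$ only through its law, and the optimal control lies in $L^2_{\mathcal W_{tX}}$ and satisfies
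\begin{equation}\label{eq:feedback}
v(s)=u\big(\X(s),D_XV(\X(s),s)\big)\qquad\text{for a.e. }s.
\end{equation}
If \eqref{C} fails, then (b)--(e) all fail for one choice of smooth admissible costs. For these costs, some deterministic initial point has two optimal weak controls with different terminal means.
\end{thm}
We give the proof at the end of Section 4.

\begin{rem}\upshape
\emph{Volatilities that qualify.} Condition \eqref{C} holds for affine $\eta$. It holds for $\eta=\operatorname{diag}(\phi_1,\dots,\phi_n)$ with nonnegative convex $\phi_j$, and the choice $\phi_j(x)=\log(1+e^{b_j\cdot x})$ also satisfies {\bf E(i)} and {\bf E(ii)}.

It holds as well for $\eta=a^{1/2}$ whenever $a(x)\ge0$ has polynomial entries of degree at most two. Indeed, a nonnegative quadratic polynomial has a convex square root, and $a^{1/2}$ is Lipschitz by \cite[Section 5.2]{SV79}. Choi's nonnegative biquadratic form \cite{C75} is not a sum of squares. So for $n=3$, such an $a$ need not come from an affine volatility with any number of Wiener processes.

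\emph{Volatilities that do not.} A convex function on $\R^n$ of sublinear growth is constant. Thus if $|\eta(x)|=o(|x|)$ at infinity, then \eqref{C} forces $a$ to be constant. For example, $n=1$ and $\eta(x)=1+\epsilon\sin x$ violate (b)--(e) for every $\epsilon\ne0$. Among bounded volatilities, the constant diffusion matrix of \cite{BTY23} is therefore the most general one possible.
\end{rem}

\section{Regularities of Value Function and Their Failure}
\subsection{Convexity, Lipschitz Gradient and Optimal Control}

\begin{prop}[\bf Convexity of $V$ and Lipschitz Continuity of $D_XV$]\label{prop:V}
Assume \eqref{C}. Let the costs be admissible, and let $L_0$ be a Lipschitz constant for the gradients of $\cL$ and $\cG$. Then $V(X,t)$ depends only on $t$ and the law of $X$, and not on the basis. It equals the infimum of $J_{tX}$ over $L^2_{\mathcal W_{tX}}$, and
\[
V(\cdot,t)\in\cC_L\qquad\text{with }L=L_0(1+T)e^{\kappa T}.
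\]
\end{prop}

The next estimate takes the place of the strong convexity of $J_{tX}$ used in \cite{BTY23}. It does not assume \eqref{C}.

\begin{prop}[\bf Quadratic Growth of the Objective Functional]\label{prop:growth}
Let the costs be admissible, and suppose that $V(\cdot,s)$ has an $L$-Lipschitz gradient on $\cH^s$ for every $s$. Then for all $v,\widetilde v\in\cU_t$,
\begin{equation}\label{eq:growth}
\|v-\widetilde v\|_\cU^2\le C\big[J_{tX}(v)+J_{tX}(\widetilde v)-2V(X,t)\big].
\end{equation}
Consequently, all minimizing sequences converge to the unique optimal control. This control satisfies \eqref{eq:feedback}.
\end{prop}
Both propositions are proved in the Appendix.

\subsection{A Double Well from Convex Costs}

\begin{prop}[\bf Barrier]\label{prop:barrier}
Suppose that \eqref{C} fails. Then there are a time $t\in[0,T)$, a nondegenerate segment $I=\{x_\theta=(1-\theta)x_0+\theta x_1:0\le\theta\le1\}$, and admissible costs
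\[
l(x,v)=l_1(x)+l_2(v),\qquad F(\mu)=\iint\psi(x,x')\,d\mu(x)\,d\mu(x'),\qquad h=F_T=0,
\]
with the following properties. The functions $l_1,l_2,\psi$ are convex and $C^\infty$, their derivatives of order at least two are bounded, and $\psi$ is Lipschitz. On every basis:
\begin{itemize}
\item[(i)] $V(x_{1/2},t)>\max\{V(x_0,t),V(x_1,t)\}$.
\item[(ii)] Let a control be optimal from a point $x\in I$ at time $t$, and let $x_\theta$ be the point of $I$ nearest to $\E\X(T)$. Then $\theta\ne\frac12$. Moreover, $\theta<\frac12$ if $x=x_0$, and $\theta>\frac12$ if $x=x_1$.
\end{itemize}
\end{prop}
The proof is in the Appendix. These costs satisfy Assumptions A(i)--A(vi), b(i)--b(iv) and B(v)(b) of \cite{BTY23}, with all primed constants equal to zero.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:V} shows that (a) implies (b) and (c), and Proposition \ref{prop:growth} shows that (c) implies (d). Under (a), both propositions apply on every basis, and the value is the same on all of them. The optimal control is a limit of a minimizing sequence in $L^2_{\mathcal W_{tX}}$, so it is the unique minimizer in that space. It is therefore the same function of $X$ and the increments of $w$ on every basis. This gives (e) and the assertions about \eqref{eq:feedback}.

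Now suppose that (a) fails, and take the costs of Proposition \ref{prop:barrier}. By (i), statement (b) fails. By (ii) and the intermediate value theorem,
\begin{equation}\label{eq:noselect}
\text{no choice of optimal controls makes $\E\X(T)$ a continuous function of $x\in I$.}
\end{equation}

Assume (d) for these costs, and let $v_x$ be the optimal control from $x$. If $x^j\to x$, then $(v_{x^j})$ is a minimizing sequence for $J_{tx}$, by \eqref{eq:stab} and \eqref{eq:coer}. So $v_{x^j}\to v_x$, which contradicts \eqref{eq:noselect}. Hence (d) fails, and by Proposition \ref{prop:growth} so does (c).

For (e) we use the usual compactness argument, as in \cite[Section 4]{L17}. Take weak controls with bounded costs from points $x^j\to x$. Then $\E\int|v^j|^2ds$ and $\E\sup_s|\X^j(s)|^2$ are bounded, and the laws of the continuous processes $(\X^j,\int_t^\cdot v^j\,ds,w^j)$ are tight. The stochastic integrals pass to the limit along a convergent subsequence \cite{KP91}. The limit is thus a weak control from $x$, in the filtration that it generates. Its cost is at most the lower limit of the costs, because $l_1,l_2$ are convex and $\psi$ is Lipschitz. The terminal means converge by uniform integrability.

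The infimum over weak controls is Lipschitz in $x\in I$. It follows that optimal weak controls exist, and that their limits are optimal. If their terminal mean were unique for every $x\in I$, it would be continuous in $x$. An optimal weak control is optimal on its own basis, so this again contradicts \eqref{eq:noselect}.
\end{proof}

\section{Bellman Equation}

Following \cite{BTY23}, we define the second derivative in a direction $Y$ by
\begin{equation}\label{eq:D2}
\langle D_X^2\Phi(X)(Y),Y\rangle:=\lim_{\epsilon\to0}\frac1\epsilon\big\langle D_X\Phi(X+\epsilon Y)-D_X\Phi(X),Y\big\rangle .
\end{equation}
With $\N$ a standard Gaussian vector independent of $X$, the Bellman equation reads
\begin{equation}\label{eq:bellman}
\left\{\begin{aligned}
&\frac{\partial\Phi}{\partial t}(X,t)+\E\,H\big(X,D_X\Phi(X,t)\big)+F(X)
+\frac12\big\langle D_X^2\Phi(X,t)(\eta(X)\N),\eta(X)\N\big\rangle=0,\\
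&\Phi(X,T)=\cG(X).
\end{aligned}\right.
\end{equation}
By a \emph{classical solution} we mean a continuous functional $\Phi$ on $\mathcal P_2(\R^n)\times[0,T]$ such that:
\begin{itemize}
\item $D_X\Phi$ is continuous in $(X,t)$ and Lipschitz in $X$, uniformly in $t$;
\item $\partial_t\Phi$ exists and is continuous in $(X,t)$ for $0<t<T$;
\item for every $X$ and every $t\in(0,T)$, the limit \eqref{eq:D2} exists for $Y=\eta(X)\N$, and \eqref{eq:bellman} holds.
\end{itemize}
The second-order term is then continuous too. No second derivative is required in other directions.

\begin{thm}[\bf Classical Solvability]\label{thm:bellman}
Assume \textup{\bf E(i)}, \textup{\bf E(ii)} and \eqref{C}. For all admissible costs and every $T>0$, the value function is the unique classical solution of \eqref{eq:bellman}.
\end{thm}
The proof is in the Appendix.

\section{Appendix}
\subsection{Proof of Statements in Section 2}
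\subsubsection{Proof of Lemma \ref{lem:matrix}}

Put $A_i:=\sigma_i\sigma_i^\top$, and write $\sigma_i=A_i^{1/2}O_i$ with $O_i$ orthogonal. Replacing $\sigma_i$ by $(A_i+\epsilon I_n)^{1/2}O_i$ preserves \eqref{eq:dir}, and the set $\{K:K^\top K\le I_n\}$ is compact. So we may assume that $\sigma_0$ and $\sigma_1$ are invertible.

We must show that
\[
\max_{K^\top K\le I_n}\ \min_{M\ge0,\ \tr M=1}\ \tr\big[M(\Gamma(K)-A)\big]\ge0 .
\]
The expression is affine in each variable, and both sets are convex and compact. By the minimax theorem and continuity, it suffices to find, for each $M>0$, some $K$ with $\tr(MA)\le\tr(M\Gamma(K))$. Replacing $\sigma_i$ by $M^{1/2}\sigma_i$ and $A$ by $M^{1/2}AM^{1/2}$ preserves \eqref{eq:dir}. We may thus take $M=I_n$.

The matrix $B:=A_0^{-1/2}(A_0^{1/2}A_1A_0^{1/2})^{1/2}A_0^{-1/2}$ is positive definite and satisfies $BA_0B=A_1$. Hence $K:=(\sigma_1^{-1}B\sigma_0)^\top$ is orthogonal, and $\Gamma(K)=(I_n+B)A_0(I_n+B)$. Let $(e_j)$ be an orthonormal eigenbasis of $B$, with eigenvalues $b_j>0$. This is the basis used by Fuchs and Caves \cite{FC95} in their formula for quantum fidelity. Since $|\sigma_1^\top e_j|=b_j|\sigma_0^\top e_j|$, condition \eqref{eq:dir} gives
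\[
\tr A=\sum_je_j\cdot Ae_j\le\sum_j(1+b_j)^2|\sigma_0^\top e_j|^2=\tr\Gamma(K).
\]
\hfill$\blacksquare$

\subsubsection{Proof of Proposition \ref{prop:step}}

Clearly $P_\delta W$ is bounded on bounded sets. Fix $X,Y$ and put $\eta^\pm:=\eta(X\pm Y)$. Let $\N,\N'$ be independent standard Gaussian vectors, independent of $(X,Y)$.

\medskip\noindent{\bf Part 1. Lower Bound in \eqref{eq:CL}:}\\
By \eqref{C}, Lemma \ref{lem:matrix} applies pointwise to $\sigma_0=\eta^+/2$, $\sigma_1=\eta^-/2$ and $A=a(X)$. The suitable matrices $K$ form a nonempty compact set, whose graph over the values of $(X,Y)$ is closed. We may therefore choose $K$ as a Borel function of $(X,Y)$. Set
\[
\N^+:=\N,\qquad\N^-:=K^\top\N+(I_n-K^\top K)^{1/2}\N'.
\]
Each of $\N^\pm$ is standard Gaussian given $(X,Y)$, and so is independent of $(X,Y)$. Given $(X,Y)$, the vector $G:=\frac12(\eta^+\N^++\eta^-\N^-)$ is centred Gaussian with covariance $\Gamma(K)\ge a(X)$. The convexity of $W$ and Lemma \ref{lem:compare}(ii) yield
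\[
P_\delta W(X+Y)+P_\delta W(X-Y)\ge2W(X+\sqrt\delta\,G)\ge2P_\delta W(X).
\]

\medskip\noindent{\bf Part 2. Upper Bound in \eqref{eq:CL}:}\\
Now use the same $\N$ for both states, and put $\bar\eta:=\frac12(\eta^++\eta^-)$. By \eqref{eq:CL} and {\bf E(i)},
\[
P_\delta W(X+Y)+P_\delta W(X-Y)\le2W(X+\sqrt\delta\,\bar\eta\N)+L(1+c_\eta^2\delta)\|Y\|^2 .
\]
By {\bf E(ii)}, we have $\bar\eta\bar\eta^\top\le\frac12\big(a(X+Y)+a(X-Y)\big)\le\Gamma':=a(X)+c_a|Y|^2I_n$. Two applications of Lemma \ref{lem:compare}(ii) give
\[
W(X+\sqrt\delta\,\bar\eta\N)\le W\big(X+(\delta\Gamma')^{1/2}\N\big)\le P_\delta W(X)+\tfrac L2\,nc_a\delta\|Y\|^2 .
\]
Together these give the upper bound with constant $L(1+\kappa\delta)$.\hfill$\blacksquare$

\subsection{Proof of Statements in Section 4}
\subsubsection{Proof of Proposition \ref{prop:V}}

\noindent{\bf Step 1. Discrete Value Functions:}\\
Let $t<T$, $\delta=(T-t)/N$ and $t_k=t+k\delta$. Define $W_N:=\cG$ and
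\begin{equation}\label{eq:rec}
W_k(X):=\inf_v\big\{\delta\cL(X,v)+(P_\delta W_{k+1})(X+\delta v)\big\},
\end{equation}
where $v$ ranges over square-integrable vectors on extensions of the probability space. Thus $W_k$ depends only on the law of $X$.

Suppose that $W_{k+1}\in\cC_{L'}$. By Proposition \ref{prop:step}, the expression in braces is jointly convex in $(X,v)$ and strongly convex in $v$. In particular, $W_k$ is bounded on bounded sets. Realize nearly optimal $v^\pm$ for $X\pm Y$ on a common extension, and use $\frac12(v^++v^-)$ at $X$. This gives the lower bound in \eqref{eq:CL}. Next, use a nearly optimal $v$ for $X$ at both $X\pm Y$. This gives the upper bound with constant $L'(1+\kappa\delta)+L_0\delta$. By induction, $W_0\in\cC_L$ for the stated $L$.

By Jensen's inequality and Lemma \ref{lem:compare}(i), replacing $v$ by $\E[v|X]$ does not increase the expression in \eqref{eq:rec}. On any basis, consider the scheme
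\[
X_0=X,\qquad X_{k+1}=X_k+\delta v_k+\eta(X_k+\delta v_k)\big(w(t_{k+1})-w(t_k)\big),\qquad v_k\in\cH^{t_k},
\]
with cost $J^\delta:=\sum_{k<N}\delta\cL(X_k,v_k)+\cG(X_N)$. We have $W_{k+1}(X_{k+1})=(P_\delta W_{k+1})(X_k+\delta v_k)$. Hence $W_0(X)=\inf J^\delta$, and the infimum is unchanged if each $v_k$ is required to be a function of $X_k$.

\medskip\noindent{\bf Step 2. Passage to the Limit:}\\
Identify $(v_k)$ with a step control $v\in\cU_t$. The first bound in \eqref{eq:stab} and both bounds in \eqref{eq:coer} hold for the scheme, uniformly in $N$. Suppose that $\|X\|,\|v\|_\cU\le R$, so that $\delta\|v_k\|\le R\sqrt\delta$. On $[t_k,t_{k+1}]$, the interpolation
\[
X_k+(s-t_k)v_k+\eta(X_k+\delta v_k)(w(s)-w(t_k))
\]
stays within $C_R\sqrt\delta$ of both $X_k$ and $X_k+\delta v_k$ in $L^2$. Comparing it with \eqref{eq:state} by Gr\"onwall's inequality gives $\|\X(s)-X_k\|\le C_R\sqrt\delta$ on that interval. Therefore $|J^\delta(v)-J_{tX}(v)|\le C_R\sqrt\delta$.

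Every element of $\cU_t$ is a limit of step controls as $N\to\infty$, and nearly optimal step controls are bounded. It follows that
\[
\limsup_{N\to\infty}W_0(X)\le V(X,t)\le\inf_{L^2_{\mathcal W_{tX}}}J_{tX}\le\liminf_{N\to\infty}W_0(X).
\]
The inequalities \eqref{eq:CL} pass to the limit, which proves all the assertions.\hfill$\blacksquare$

\subsubsection{Proof of Proposition \ref{prop:growth}}

\noindent{\bf Step 1. Weak Continuity of the Gradient in Time:}\\
Let $Y\in\cH^s$. The zero control on $[s,s+\delta]$ gives $V(Y,s)\le V(Y,s+\delta)+C_Y\sqrt\delta$. A nearly optimal control from $(Y,s)$ is bounded in $\cU_s$. On $[s,s+\delta]$ it moves the state by at most $C_Y\sqrt\delta$ and costs at least $-C_Y\delta$. Hence $V(Y,s+\delta)\to V(Y,s)$ as $\delta\downarrow0$.

For $\zeta\in\cH^s$ and $\tau\ge s$, the quotient $\rho^{-1}[V(Y+\rho\zeta,\tau)-V(Y,\tau)]$ is within $\frac L2\rho\|\zeta\|^2$ of $\langle D_XV(Y,\tau),\zeta\rangle$. So the gradients are bounded on bounded sets, uniformly in time, and
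\begin{equation}\label{eq:weakcont}
\langle D_XV(Y,s+\delta),\zeta\rangle\longrightarrow\langle D_XV(Y,s),\zeta\rangle\qquad\text{as }\delta\downarrow0.
\end{equation}

\medskip\noindent{\bf Step 2. Distance to the Feedback:}\\
Fix $v\in\cU_t$. Let $s$ be a point of differentiability of $g_v$ at which $\delta^{-1}\int_s^{s+\delta}\|v(\tau)-v(s)\|^2d\tau\to0$. Almost every $s$ has both properties. Put $Z:=D_XV(\X(s),s)$.

For $\zeta\in\cH^s$, let $\X^\zeta$ start from $\X(s)$ and use the control $v+\zeta$ on $[s,s+\delta]$. By \eqref{eq:stab} and {\bf E(i)}, the two stochastic integrals differ by $O(\delta)$ in $L^2$. Thus $\|\X^\zeta-\X\|=O(\delta)$ on this interval. Using this bound in the stochastic integrals once more gives
\[
\X^\zeta(s+\delta)=\X(s+\delta)+\delta\zeta+O(\delta^{3/2}).
\]
The monotonicity in \eqref{eq:dpp}, the Lipschitz gradient and \eqref{eq:weakcont} imply
\[
V(\X(s),s)\le\delta\cL(\X(s),v(s)+\zeta)+V(\X(s+\delta),s+\delta)+\delta\langle Z,\zeta\rangle+o(\delta).
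\]
Hence $g_v'(s)\ge\cL(\X(s),v(s))-\cL(\X(s),v(s)+\zeta)-\langle Z,\zeta\rangle$. Choose $\zeta=u(\X(s),Z)-v(s)$. The strong convexity of $l$ in $v$ gives
\begin{equation}\label{eq:gprime}
g_v'(s)\ge\tfrac\lambda2\big\|v(s)-u\big(\X(s),D_XV(\X(s),s)\big)\big\|^2 .
\end{equation}

\medskip\noindent{\bf Step 3. Conclusion:}\\
The feedback in \eqref{eq:gprime} is Lipschitz on $\cH^s$, uniformly in $s$. With \eqref{eq:stab}, we get for a.e.\ $s$
\[
\|v(s)-\widetilde v(s)\|^2\le C\Big(g_v'(s)+g_{\widetilde v}'(s)+\int_t^s\|v-\widetilde v\|^2d\tau\Big).
\]
Since $g_v$ is nondecreasing, $\int_t^Tg_v'\,ds\le J_{tX}(v)-V(X,t)$. Gr\"onwall's inequality now gives \eqref{eq:growth}. So minimizing sequences are Cauchy and share one limit, which is optimal by continuity. For the optimal control $g_v$ is constant, and \eqref{eq:gprime} gives \eqref{eq:feedback}.\hfill$\blacksquare$

\subsubsection{Proof of Proposition \ref{prop:barrier}}

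The constants are chosen in the order $\gamma,\ S,\ \alpha,\ M_1,\ M_2,\ \varepsilon,\ \lambda$.

\medskip\noindent{\bf Step 1. The Double Well:}\\
Choose a unit vector $\xi$ for which $\sigma(x):=|\eta(x)^\top\xi|$ is not convex. There are a segment and an affine function $r$ on $\R^n$ such that $r>\sigma$ at both ends and $r<\sigma$ at the midpoint. In particular $r>0$ on the segment. The function $\sigma^2/r-r$ is negative at the ends and positive at the midpoint, so $\sigma^2/r$ is not convex there.

Let $I$ be the closure of a maximal open subsegment on which $\sigma^2/r$ exceeds its convex envelope. The envelope is affine on $I$. So there is an affine function $\beta$ on $\R^n$ such that
\[
U:=\sigma^2/r-\beta\quad\text{vanishes at the ends $x_0,x_1$ of $I$ and is positive between them.}
\]
Write $|I|=|x_1-x_0|$, and put
\[
U_0:=\min_{1/4\le\theta\le3/4}U(x_\theta)>0,\qquad\beta_0:=\max_I|\beta|,\qquad\gamma:=\frac{U_0|I|}{40(U_0+\beta_0)}\le\frac{|I|}{40}.
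\]
Choose $S\ge2$ so large that, for $p\in I$ and $e\ge0$,
\begin{equation}\label{eq:S}
U(p)+e\le4|I|/S\quad\Longrightarrow\quad e\le1\ \text{ and }\ \min_{i=0,1}|p-x_i|+e\le\gamma .
\end{equation}

\medskip\noindent{\bf Step 2. A Test Function:}\\
We construct a constant $M_1$ and an even function $\phi\in C^2(\R)$, with $\phi,\phi''$ bounded and $|\phi'|\le1$, such that
\begin{equation}\label{eq:test}
\tfrac12\sigma^2(p)\,\E\phi''(y-y')+M_1\E\big(|y-y'|-r(p)\big)_+\ge\frac{\sigma^2(p)}{r(p)}-\frac\gamma{2S}
\end{equation}
for all $p\in I$ and all independent, identically distributed real random variables $y,y'$.

Choose $\alpha\in(0,\frac14)$ with $\sigma^2(1-2\alpha)^2/(r+2\alpha)\ge\sigma^2/r-\gamma/(2S)$ on $I$. Let $\chi$ be the uniform density on $[-\alpha/2,\alpha/2]$, let $k:=\chi*\chi$, and let $R:=\max_Ir+2$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and
\[
\phi''(z)=2k(z)-k(z-R)-k(z+R).
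\]
Then $|\phi'|\le1$, and $\phi'$ has compact support. Since $k\le1/\alpha$, we have
\[
\tfrac12\phi''(z)\ge k(z)-\alpha^{-1}(|z|-r(p))_+ .
\]
Put $M_1:=\alpha^{-1}\max_I\sigma^2+\alpha^{-3}\max_I(\sigma^2/r)$ and $\pi:=\E(|y-y'|-r(p))_+$. The left side of \eqref{eq:test} is at least
\[
\sigma^2(p)\,\E k(y-y')+\alpha^{-3}\pi\,\sigma^2(p)/r(p).
\]
This proves \eqref{eq:test} when $\pi\ge\alpha^3$.

Suppose that $\pi<\alpha^3$, and let $q_-\le q_+$ be quantiles of $y$ of orders $\alpha$ and $1-\alpha$. The event $\{y\ge q_+,\ y'\le q_-\}$ has probability at least $\alpha^2$, so $q_+-q_-\le r(p)+\alpha$. Let $\varrho$ be the convolution of $\chi$ with the law of $y$. It has mass at least $1-2\alpha$ on an interval of length $r(p)+2\alpha$. The Cauchy--Schwarz inequality gives
\[
\E k(y-y')=\int_\R\varrho^2\ge\frac{(1-2\alpha)^2}{r(p)+2\alpha},
\]
and \eqref{eq:test} follows from the choice of $\alpha$.

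\medskip\noindent{\bf Step 3. The Costs:}\\
For small $\varepsilon\in(0,1)$, let $t:=T-\varepsilon S$. Map $[t,T]$ affinely onto $[0,S]$ and multiply the control by $\varepsilon$. The state equation becomes
\[
d\X=v\,ds+\sqrt\varepsilon\,\eta(\X)\,dw,\qquad0\le s\le S.
\]
This change preserves the required form and the admissibility of the costs, so we work on $[0,S]$. With $d:=\operatorname{dist}(\cdot,I)$, we first use the nonsmooth convex functions
\begin{align*}
l^0(x,v)&:=|v|-\beta(x)+M_2\big(d(x)+d(x)^2\big),\\
\psi^0(x,x')&:=M_2|x-x'|+M_1\Big(\frac{|\xi\cdot(x-x')|}{\varepsilon}-r\Big(\frac{x+x'}2\Big)\Big)_+ .
\end{align*}
Let $(\X',v')$ be an independent copy of $(\X,v)$. The running cost is $c(s):=\E\,l^0(\X,v)+\E\,\psi^0(\X,\X')$, and we write $J[s_1,s_2]:=\int_{s_1}^{s_2}c\,ds$.

\medskip\noindent{\bf Step 4. Lower Bounds for Every Control:}\\
Let $p(s)=x_{\theta(s)}$ be the point of $I$ nearest to $\E\X(s)$, and let
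\[
e(s):=\E|\X(s)-p(s)|+\E\,d(\X(s))^2 .
\]
Both $p$ and $e$ are continuous. By Jensen's inequality, $e\le\E\big[|\X-\X'|+d(\X)+d(\X)^2\big]$. Put $z:=\xi\cdot(\X-\X')/\varepsilon$. It\^o's formula and the symmetry between the two copies give
\[
\frac{d}{ds}\,\frac\varepsilon2\E\phi(z)=\E\big[\phi'(z)\,\xi\cdot v\big]+\tfrac12\E\big[\phi''(z)\sigma^2(\X)\big].
\]
Since $|\phi'|\le1$, we deduce
\[
c+\frac{d}{ds}\,\frac\varepsilon2\E\phi(z)\ge\tfrac12\E\big[\phi''(z)\sigma^2(\X)\big]+M_1\E\Big(|z|-r\Big(\frac{\X+\X'}2\Big)\Big)_+-\E\beta(\X)+M_2e .
\]
The functions $r$ and $\beta$ are Lipschitz, and $|\sigma^2(x)-\sigma^2(p)|\le C(|x-p|+d(x)^2)$ for $p\in I$. So replacing $\sigma^2,r,\beta$ by their values at $p(s)$ changes the right side by at most $C_1e$. Here $C_1$ does not depend on $M_2$ or $\varepsilon$, and we may assume $C_1\ge|\nabla\beta|$.

Fix $M_2:=C_1+1$, and require $\varepsilon\|\phi\|_\infty\le\gamma/2$. Applying \eqref{eq:test} and integrating, we obtain
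\begin{equation}\label{eq:L1}
J[s_1,s_2]\ge\int_{s_1}^{s_2}\big(U(p)+e\big)\,ds-\gamma\qquad\text{for }0\le s_1\le s_2\le S.
\end{equation}
Also $c\ge\E|v|-\beta_0$, and the projection onto $I$ is $1$-Lipschitz. Hence
\begin{equation}\label{eq:L2}
J[s_1,s_2]\ge|p(s_2)-p(s_1)|-\beta_0(s_2-s_1).
\end{equation}

These two bounds give a barrier:
\begin{equation}\label{eq:cross}
J[s_1,s_2]\ge7\gamma\quad\text{if $\theta([s_1,s_2])$ contains $\tfrac12$ and a point outside $(\tfrac14,\tfrac34)$.}
\end{equation}
Indeed, there is then a subinterval, of length $\tau$ say, on which $\theta\in[\frac14,\frac34]$ and across which $p$ moves by $|I|/4$. By \eqref{eq:L1} and \eqref{eq:L2}, it costs at least
\[
\max\big\{U_0\tau,\ |I|/4-\beta_0\tau\big\}-\gamma\ge\frac{U_0|I|}{4(U_0+\beta_0)}-\gamma=9\gamma .
\]
Each of the two remaining subintervals costs at least $-\gamma$, by \eqref{eq:L1}.

\medskip\noindent{\bf Step 5. Cost of Going to a Well and Staying There:}\\
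Let $s_0\le S/2$ and $i\in\{0,1\}$, and let the state $X$ at time $s_0$ satisfy $\E\,d(X)^2\le1$. We construct a control on $[s_0,S]$ with
\begin{equation}\label{eq:U0}
J[s_0,S]\le\E|X-x_i|+O(\sqrt\varepsilon),\qquad\E\int_{s_0}^S|v|^2ds=O(\varepsilon^{-2}).
\end{equation}
The implied constants do not depend on $\varepsilon$, $s_0$, $X$ or the basis.

Until $s_1:=s_0+\varepsilon^2$, take $v=(x_i-X)/\varepsilon^2$. The state stays bounded in $L^2$, so the running cost other than $\E|v|$ is $O(1/\varepsilon)$. Thus $J[s_0,s_1]\le\E|X-x_i|+O(\varepsilon)$, and $\|\X(s_1)-x_i\|=O(\varepsilon^{3/2})$.

After $s_1$, we approximate reflection in a slab. Put $r_i:=r(x_i)$ and use the Lipschitz feedback
\[
v=-\varepsilon^{-1}b(y)\,\xi,\qquad y:=\xi\cdot(\X-x_i)/\varepsilon,\qquad b(y):=\operatorname{sign}(y)\,\big(|y|-r_i/2\big)_+ .
\]
Since $v\cdot(\X-x_i)\le0$, we have $\|\X(s)-x_i\|^2=O(\varepsilon)$ on $[s_1,S]$. Note that $-y\,\xi\cdot v=\frac{r_i}2|v|+\varepsilon^{-1}b(y)^2$. It\^o's formula for $\varepsilon y^2/2$ therefore gives
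\begin{align*}
\E\int_{s_1}^S\Big(\frac{r_i}2|v|+\frac{b(y)^2}\varepsilon\Big)ds
&\le\frac12\E\int_{s_1}^S\sigma^2(\X)\,ds+\frac\varepsilon2\E\,y(s_1)^2\\
&=\frac12(S-s_1)\sigma^2(x_i)+O(\sqrt\varepsilon).
\end{align*}
Hence $\E\int_{s_1}^S|v|\,ds\le(S-s_1)\sigma^2(x_i)/r_i+O(\sqrt\varepsilon)$ and $\E\int_{s_1}^Sb(y)^2ds=O(\varepsilon)$. The positive part in $\psi^0(\X,\X')$ is at most
\[
|b(y)|+|b(y')|+C\big(|\X-x_i|+|\X'-x_i|\big).
\]
Adding the terms, we get $J[s_1,S]\le(S-s_1)U(x_i)+O(\sqrt\varepsilon)$. Since $U(x_i)=0$, this proves \eqref{eq:U0}.

We now fix $\varepsilon$ so that the first error in \eqref{eq:U0} is at most $\gamma/2$, together with $\varepsilon\|\phi\|_\infty\le\gamma/2$ and $\varepsilon S\le T$.

\medskip\noindent{\bf Step 6. Smoothing:}\\
Convolve $l^0$ and $\psi^0$ with even smooth probability densities supported in balls of radius $\lambda$, and add $\frac\lambda2|v|^2$ to the first. Call the results $l$ and $\psi$. The function $d^2$ has a Lipschitz gradient, and all other terms of $l^0$ and $\psi^0$ are Lipschitz. So $l$ and $\psi$ have the form and regularity stated in the proposition. By convexity,
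\[
0\le l-l^0\le C\lambda(1+|v|^2),\qquad0\le\psi-\psi^0\le C\lambda .
\]
From now on $J$ and $V$ refer to $l$ and $\psi$. The lower bounds \eqref{eq:L1} and \eqref{eq:cross} remain true. For small $\lambda$, the controls of Step 5 satisfy
\begin{equation}\label{eq:U}
J[s_0,S]\le\E|X-x_i|+\gamma .
\end{equation}

\medskip\noindent{\bf Step 7. Conclusion:}\\
Consider a control from $x\in I$ whose cost is within $\gamma$ of the infimum. By \eqref{eq:U}, its cost is at most $|I|+2\gamma$. By \eqref{eq:L1}, we have $\int_0^S(U(p)+e)\,ds\le2|I|$. So there is $s_0\le S/2$ at which $U(p)+e\le4|I|/S$. By \eqref{eq:S}, for some $i$,
\[
\E\,d(\X(s_0))^2\le1,\qquad\E|\X(s_0)-x_i|\le\gamma,\qquad\theta(s_0)\notin(\tfrac14,\tfrac34).
\]
Switching to the control of Step 5 at time $s_0$ cannot lower the cost by more than $\gamma$. Hence $J[s_0,S]\le3\gamma$, and \eqref{eq:cross} shows that $\theta(S)\ne\frac12$.

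If $x$ is $x_0$ or $x_1$, the infimum is at most $\gamma$ by \eqref{eq:U}. The control then costs at most $2\gamma$, so $\theta$ never reaches $\frac12$. This proves (ii). If $x=x_{1/2}$, then \eqref{eq:cross} applies on $[0,S]$, so the infimum is at least $6\gamma$. This proves (i).\hfill$\blacksquare$

\subsection{Proof of Statements in Section 5}
\subsubsection{Proof of Theorem \ref{thm:bellman}}

We use a basis with atomless $\mathcal F_0$, so that every law occurs at every time. All error terms are uniform for $X$ in bounded sets.

\medskip\noindent{\bf Step 1. Expansion over a Short Interval:}\\
Let $W$ be a functional of the law with Lipschitz gradient. Let $\X(s)=X$, and let $\|v(\tau)\|$ be bounded on $[s,s+\delta]$. Then $\|\X(\tau)-X\|=O(\sqrt\delta)$ there, and
\[
\X(s+\delta)=X+\eta(X)\big(w(s+\delta)-w(s)\big)+\int_s^{s+\delta}v\,d\tau+R_\delta,
\]
where $\|R_\delta\|=O(\delta)$ and $\E[R_\delta|X]=0$. By the structure theorem, $\langle D_XW(X),R_\delta\rangle=0$. Expanding $W$ around the sum of the first two terms gives
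\begin{equation}\label{eq:expand}
W(\X(s+\delta))=P_\delta W(X)+\int_s^{s+\delta}\langle D_XW(X),v\rangle\,d\tau+O(\delta^{3/2}).
\end{equation}

Apply this to $W=V(\cdot,t)$ on $[t-\delta,t]$, with two controls. The first is the optimal control from $(X,t-\delta)$. It is bounded by \eqref{eq:feedback}, and it makes \eqref{eq:dpp} constant. The second is the constant control $u(X,D_XV(X,t))$, which is $\sigma(X)$-measurable. They give the two inequalities in
\begin{equation}\label{eq:one}
V(X,t-\delta)=P_\delta V(X,t)+\delta\,\cK(X,t)+O(\delta^{3/2}),
\end{equation}
where $\cK(X,t):=\E\,H(X,D_XV(X,t))+F(X)$.

By Lemma \ref{lem:compare}(i), $P_\delta V-V=O(\delta)$. So $V$ is Lipschitz in $t$ on bounded sets. The difference $V(\cdot,t)-V(\cdot,t')$ is thus $O(|t-t'|)$ and has a $2L$-Lipschitz gradient. Its gradient is therefore $O(|t-t'|^{1/2})$, and $D_XV$ is continuous in $(X,t)$.

\medskip\noindent{\bf Step 2. Differentiability in Time:}\\
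For $\tau\le T$, put $\varphi_\tau(\epsilon):=V(X+\epsilon\eta(X)\N,\tau)$. This function is even and convex, and has a Lipschitz derivative. Hence $f(\rho):=P_\rho V(X,\tau)=\varphi_\tau(\sqrt\rho)$ satisfies $|f''(\rho)|\le C/\rho$ almost everywhere.

Fix $T'<T$. For $t\le T'$ and small $\delta$, take $\rho=\delta^{4/5}$ and $\tau=t+\rho$. By \eqref{eq:one}, for $j=0,1,2$,
\[
V(X,t+j\delta)=f(\rho-j\delta)+(\rho-j\delta)\cK(X,\tau)+O(\rho^{3/2}).
\]
It follows that
\[
|V(X,t+2\delta)-2V(X,t+\delta)+V(X,t)|\le C\big(\delta^2/\rho+\rho^{3/2}\big)=2C\delta^{6/5}.
\]
The quotients $Q_\delta:=\delta^{-1}[V(X,t+\delta)-V(X,t)]$ thus satisfy $|Q_{2\delta}-Q_\delta|\le C\delta^{1/5}$. So $Q_{2^{-j}}$ converges uniformly for bounded $X$ and $t\le T'$. The limit is continuous in $(X,t)$. It is the distributional derivative of $V(X,\cdot)$, and hence its classical derivative.

\medskip\noindent{\bf Step 3. The Equation:}\\
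For $0<t<T$, formula \eqref{eq:one} with $\delta=\epsilon^2$ gives
\[
\varphi_t(\epsilon)=\varphi_t(0)-\epsilon^2\big(\partial_tV+\cK\big)(X,t)+o(\epsilon^2).
\]
By convexity, $\varphi_t'(\epsilon)$ lies between the slopes of the chords from $\epsilon$ to $(1\pm\vartheta)\epsilon$. Letting $\epsilon\to0$ and then $\vartheta\to0$, we find $\varphi_t'(\epsilon)/\epsilon\to-2(\partial_tV+\cK)(X,t)$. Since $\varphi_t'(0)=0$, this is the limit \eqref{eq:D2} for $Y=\eta(X)\N$. So $V$ is a classical solution.

\medskip\noindent{\bf Step 4. Uniqueness:}\\
Let $\Phi$ be a classical solution, and let $v$ be a control that is continuous in time with values in $L^2$. Integrating \eqref{eq:D2} gives
\[
P_\delta\Phi(X,s)-\Phi(X,s)=\tfrac\delta2\big\langle D_X^2\Phi(X,s)(\eta(X)\N),\eta(X)\N\big\rangle+o(\delta).
\]
Combine this with \eqref{eq:expand}, the continuity of $\partial_t\Phi$ and \eqref{eq:bellman}. At every $s\in(t,T)$, the continuous function $\Phi(\X(s),s)$ then has the right derivative
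\[
\langle D_X\Phi,v(s)\rangle-\E\,H(\X(s),D_X\Phi)-F(\X(s))\ \ge\ -\cL(\X(s),v(s)).
\]
This right derivative is continuous in $s$, so we may integrate it to get $\Phi(X,t)\le J_{tX}(v)$. Such controls are dense in $\cU_t$, and therefore $\Phi\le V$.

Finally, the feedback $u(X,D_X\Phi(X,s))$ is $\sigma(X)$-measurable, continuous in $s$ and Lipschitz in $X$. Picard iteration in $L^2$ solves the closed-loop equation. The resulting control is continuous in time and gives equality above. Hence $\Phi=V$.\hfill$\blacksquare$

\end{document}
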